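\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{\Large A Short Proof of Bootstrap Consistency for the\\
Kaplan-Meier Estimator on the Whole Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of Dobler's (2016) theorem that Efron's
bootstrap is consistent for the Kaplan-Meier estimator on the whole support of
the survival function, with no additional assumption. We hold the resampling
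weights fixed rather than the data. The estimator and its bootstrap version are
then driven by the same martingales, and one finite-sample inequality controls
the right tail of both. It follows from a binomial moment bound and Doob's
inequality. As a by-product, the bootstrap covariance estimator is shown to be
uniformly consistent under the same censoring condition.
\end{abstract}

\section{Introduction}

The subject of this article is the behaviour of Efron's
\citeyearpar{efron81} bootstrap in the right tail of a Kaplan-Meier curve.
Let $S=1-F$ be a continuous survival function and let
$\tau=\inf\{t:S(t)=0\}\in(0,\infty]$. On intervals $[0,t]$ at whose end a
positive fraction of the population is still at risk, the validity of the
bootstrap is classical; see \citet{akritas86}, \citet{lo86}, \citet{horvath87}
or \citet{vaart96}. These results do not cover quantities such as the
\emph{mean residual life-time} $\int_t^\tau S(u)\,\dd u/S(t)$, which involve
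$S$ all the way up to $\tau$.

For the Kaplan-Meier estimator $\wh S_n$ itself, weak convergence on $[0,\tau]$
is due to \citet{gill83} and \citet{ying89}. The corresponding theorem for the
bootstrap version $S_n^*$ is due to \citet{dobler16}, whose proof is the only
one we know of. It conditions on the data and repeats the arguments of Gill and
Ying with $\wh S_n$ in the role of the true survival function. As $\wh S_n$ is
random and discontinuous, this takes bootstrap versions of three of Gill's
lemmata, Lenglart's inequality, and an empirical version of the censoring
condition, derived from the strong law of \citet{stute93}. A conditional
approximation theorem along subsequences and a separate analysis beyond the
largest bootstrap observation complete that proof.

We reverse the conditioning. Given the numbers of times the individuals are
drawn, $S_n^*$ is a weighted Kaplan-Meier estimator of the original independent
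observations, whose survival function is $S$. We therefore write
\begin{equation}\label{eq:split}
 S_n^*-\wh S_n=(S_n^*-S)-(\wh S_n-S)
\end{equation}
and bound both terms near $\tau$ by the same inequality. The bootstrap enters
this inequality only through the risk set at one fixed time, where everything
is binomial. No earlier result on the whole line is used, not even the theorem
of Gill and Ying. As in \citet{dobler16}, the limit is identified by the
classical result on $[0,t]$, $t<\tau$.

The individual tools are known. The description of the bootstrap by random
weights is standard; see \citet{praestgaard93} and, for censored data,
\citet{james97} and \citet{lin26}. So is the deduction of conditional limit
theorems from unconditional estimates; cf.\ Sections~2.9 and~3.6 of
\citet{vaart96} and \citet{buecher19}. The martingale equation for the
product-limit estimator goes back to \citet{aalen78} and \citet{gill80}, and
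the observation that the censoring condition makes the mass beyond the last
observation negligible to \citet{ying89}. Other finite-sample inequalities for
$\wh S_n$ were given by \citet{yang92} and \citet{bitouze99}.

Section~\ref{sec:pre} sets up the weighted estimator and bounds its risk sets.
Section~\ref{sec:main} states the theorem and the tail inequality behind it.
Two further consequences are drawn in Section~\ref{sec:app}, and
Section~\ref{sec:disc} comments on the method. The Appendix contains the
proofs.

\section{Preliminary Results}\label{sec:pre}

Let $T_1,T_2,\dots$ be i.i.d.\ positive survival times with continuous survival
function $S$ and cumulative hazard function $A=-\log S$. The censoring times
$C_1,C_2,\dots$ are i.i.d., positive and independent of the $T_i$. Their
survival function $G$ may have jumps. We observe $X_i=T_i\wedge C_i$ and
$\delta_i=\ind\{T_i\le C_i\}$ for $i\le n$. Write $H=SG$ and
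$\bX=\sigma(X_i,\delta_i:i\ge1)$, and let $f_-$ be the left-continuous version
of a function $f$. The only further assumption is the censoring condition of
\citet{gill83}, \citet{ying89} and \citet{dobler16},
\begin{equation}\label{eq:cond}
 \int_0^\tau\frac{\dd F}{G_-}<\infty .
\end{equation}
It is in force throughout and implies $H>0$ on $[0,\tau)$. For $t<\tau$ put
$\sigma^2(t)=\int_0^t\dd A/H_-$ and
\begin{equation}\label{eq:r}
 r(t)=\int_0^\tau S(u\vee t)^2\,\dd\sigma^2(u)
     =S(t)^2\sigma^2(t)+\int_t^\tau\frac{\dd F}{G_-}.
\end{equation}
Condition~\eqref{eq:cond} says that $r(0)<\infty$. By dominated convergence,
\begin{equation}\label{eq:r0}
 r(t)\downarrow0\quad\text{as }t\uparrow\tau .
\end{equation}

The bootstrap sample consists of $n$ draws with replacement from the pairs
$(X_i,\delta_i)$, $i\le n$. Let $\wh S_n$ and $S_n^*$ be the Kaplan-Meier
estimators of the original and of the bootstrap sample, each constant after the
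largest observation of its sample. To treat them together, let
$w=(w_1,\dots,w_n)$ be either the \emph{unit weights} $(1,\dots,1)$ or the
\emph{bootstrap weights}, for which $w_i$ counts how often the index $i$ is
drawn. In both cases $w$ is independent of $\bX$. With $0/0=0$, define
\[
 N_i(u)=\delta_i\ind\{X_i\le u\},\quad Y_i(u)=\ind\{X_i\ge u\},\quad
 Y^w=\sum_{i=1}^n w_iY_i,\quad p_i=\frac{w_iY_i}{Y^w},
\]
so that $p_i$ is the share of individual $i$ in the weighted risk set, and let
\begin{equation}\label{eq:Sw}
 S^w(s)=\prod_{i:\,X_i\le s}\bigl(1-\delta_i\,p_i(X_i)\bigr),
 \qquad 0\le s\le\tau .
\end{equation}
Almost surely, no uncensored $X_i$ equals an $X_j$ with $j\ne i$. Hence
$S^w=\wh S_n$ for the unit weights and $S^w=S_n^*$ for the bootstrap weights.

Let $B$ be a standard Brownian motion on $[0,\infty)$, and set
\[
 W_n^*=\sqrt n\,(S_n^*-\wh S_n),\qquad
 W=S\cdot(B\circ\sigma^2)\text{ on }[0,\tau),\qquad W(\tau)=0 .
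\]
With $f^t=f(\cdot\wedge t)$, conditional weak convergence up to time $t\le\tau$
is measured by the bounded Lipschitz distance
\[
 d_n(t)=\sup_\varphi\bigl|\E[\varphi((W_n^*)^t)\mid\bX]-\E\varphi(W^t)\bigr| .
\]
Here $\varphi$ ranges over all maps $D[0,\tau]\to[-1,1]$ that are $1$-Lipschitz
for the supremum norm. Probabilities and expectations involving $d_n$ are read
as outer ones. The Skorohod metric is dominated by the supremum distance, so
$d_n(\tau)\to0$ implies conditional weak convergence in the Skorohod topology
as well. (If $\tau=\infty$, identify $[0,\infty]$ with $[0,1]$ by an increasing
homeomorphism.) The classical result reads as follows.

\begin{lemma}[\citealp{akritas86}]\label{lem:compact}
For every $t$ with $H(t)>0$, and hence for every $t<\tau$, we have
$d_n(t)\to0$ in probability.
\end{lemma}

For this formulation, which needs no continuity of $G$, see Theorems~3.6.1
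and~3.9.11 together with Examples~3.9.19 and~3.9.31 in \citet{vaart96}. The
next lemma contains all that we need to know about the distribution of the
weights.

\begin{lemma}\label{lem:risk}
For both choices of weights, all $n$ and all $u<\tau$,
\[
 \textup{(a)}\quad \E\,\frac1{1+Y^w(u)}\le\frac2{nH(u-)},\qquad\qquad
 \textup{(b)}\quad \E\sum_{i=1}^n p_i(u)^2\le\frac6{nH(u-)} .
\]
\end{lemma}

\section{Main Results}\label{sec:main}

Our aim is the following statement, which is Theorem~1 of \citet{dobler16}.

\begin{thm}\label{thm:main}
Under \eqref{eq:cond}, the process $W$ is almost surely continuous on
$[0,\tau]$ and $d_n(\tau)\to0$ in probability. In particular, given $\bX$,
\[
 \sqrt n\,(S_n^*-\wh S_n)\stackrel{d}{\longrightarrow}S\cdot(B\circ\sigma^2)
 \quad\text{on }D[0,\tau]\text{ in probability.}
\]
\end{thm}

In view of Lemma~\ref{lem:compact}, the task is to show that $W_n^*$ is
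uniformly small near $\tau$. By \eqref{eq:split} and \eqref{eq:r0}, this is
achieved by the next inequality, in which $P$ is the joint law of data and
weights.

\begin{lemma}[Tail inequality]\label{lem:tail}
For both choices of weights, all $n$, all $t\in[0,\tau)$ and
$0<\eps\le\sqrt n\,S(t)$,
\[
 P\Bigl(\sup_{t\le s\le\tau}\sqrt n\,|S^w(s)-S(s)|>2\eps\Bigr)
 \le\frac{26\,r(t)}{\eps^2}.
\]
\end{lemma}

\begin{rem}
The proof stops at a deterministic time $b$ with $S(b)=\eps/\sqrt n$. Before
$b$, an error smaller than $\eps/\sqrt n$ forces $S^w<2S$, so no separate bound
on $S^w/S$ is required. After $b$, both curves are small because they are
monotone. No attempt has been made to optimize the constant.
\end{rem}

\section{Applications}\label{sec:app}

Theorem~\ref{thm:main} underlies the confidence regions for the mean residual
life-time, the Lorenz curve and the Gini index in Section~4 of
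\citet{dobler16}. Such procedures also use the limit law of $\wh S_n$ and, if
studentized, a consistent covariance estimator. Our lemmata supply both.
Neither is needed for the proof of Theorem~\ref{thm:main}.

\subsection*{Weak Convergence of the Kaplan-Meier Estimator}

On each $D[0,t]$, $t<\tau$, the process $\sqrt n(\wh S_n-S)$ converges weakly
to $W$ \citep[Example~3.9.31]{vaart96}. Use this fact in place of
Lemma~\ref{lem:compact}, and Lemma~\ref{lem:tail} for the unit weights only.
The proof of Theorem~\ref{thm:main}, without the conditioning, then gives weak
convergence on $D[0,\tau]$. This is the theorem of \citet{gill83} and
\citet{ying89}.

\subsection*{Estimation of the Covariance Function}

The covariance function of $W$ is $\Gamma(u,v)=S(u)S(v)\sigma^2(u\wedge v)$,
with value $0$ if $u\vee v=\tau$. Its plug-in estimator $\wh\Gamma_n$ and the
bootstrap version $\Gamma_n^*$ are the two instances of
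\[
 \Gamma^w(u,v)=S^w(u)S^w(v)\,\sigma_w^2(u\wedge v),\qquad
 \sigma_w^2(s)=n\sum_{i=1}^n\int_0^s\frac{w_i\,\dd N_i}{(Y^w)^2}.
\]

\begin{cor}\label{cor:cov}
Under \eqref{eq:cond}, $\sup_{[0,\tau]^2}|\Gamma^w-\Gamma|\to0$ in probability
for both choices of weights. Consequently, for every $\eps>0$,
\[
 P\Bigl(\sup_{[0,\tau]^2}|\Gamma_n^*-\wh\Gamma_n|>\eps\Bigm|\bX\Bigr)\to0
 \quad\text{in probability.}
\]
\end{cor}

In Lemma~3.1 and Remark~1 of \citet{dobler16}, the last assertion is obtained
under the additional assumption that $\int\dd F/G_-^3<\infty$, or that
$\int S^{1-\gamma}\,\dd F/G_-^{2+\gamma}<\infty$ for some $\gamma\in(0,1)$.

\section{Discussion}\label{sec:disc}

The proof is short because $\wh S_n$ never has to serve as a true survival
function. Ties in the bootstrap sample become weights on martingales with
continuous compensators. Condition~\eqref{eq:cond} is used as it stands and
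need not be transferred to estimators of $S$ and $G$. The largest observations
of the two samples do not appear in the proof of Theorem~\ref{thm:main} at all.

Since the tail is bounded under the joint law of data and weights, the method
yields conditional convergence in probability, which is the mode asserted by
\citet{dobler16}. It does not address almost sure convergence. On the other
hand, the proof of Lemma~\ref{lem:tail} applies, up to the constant, to any
non-negative weights that are independent of the data and for which
$P(Y^w(u)=0)$ and $\E\sum_ip_i(u)^2$ are bounded by a multiple of
$1/(nH(u-))$. This may be useful for other resampling schemes.

\bigskip
\noindent{\Large\textbf{Appendix}}
\medskip

\appendix

\noindent
We use the filtration of the original sample, enlarged at time $0$ by the
weights. That is, $(\mathcal F_s)$ is the usual augmentation of
$\sigma(w,\,N_i(u),\,\ind\{X_i\le u\}:u\le s,\ i\le n)$. On every $[0,b]$,
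$b<\tau$, the processes
\[
 M_i=N_i-\int_0^{\cdot}Y_i\,\dd A
\]
are square-integrable martingales with
$\langle M_i,M_j\rangle=\ind\{i=j\}\int_0^\cdot Y_i\,\dd A$. This is the basic
martingale property of the random censorship model
\citep[Theorem~3.1.1]{gill80}, and adjoining the independent vector $w$ does
not affect it. The $p_i$ are adapted and left-continuous, hence predictable.

Put $Z=S^w/S=S^we^{A}$ on $[0,\tau)$. By \eqref{eq:Sw} we have
$\dd S^w=-S^w_-\sum_ip_i\,\dd N_i$, so the product rule gives
$\dd Z=-Z_-(\sum_ip_i\,\dd N_i-\dd A)$. Since $\sum_ip_iY_i=1$ as long as
$Y^w>0$,
\[
 Z(s)=1-\sum_{i=1}^n\int_0^sZ_-\,p_i\,\dd M_i
 \qquad\text{whenever }Y^w(s)>0. \tag{$*$}\label{eq:Z}
\]
For unit weights this is the familiar equation of \citet{aalen78} and
\citet{gill80}. The form of Doob's inequality that we apply to it is recorded
in Appendix~\ref{sec:max}.

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
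If $V$ is binomial with parameters $n$ and $q>0$, then
\begin{equation}\label{eq:bin}
 \E\frac1{1+V}=\int_0^1\E x^V\dd x=\int_0^1(1-q+qx)^n\,\dd x\le\frac1{nq}.
\end{equation}
Suppress the argument $u$, and let $h=H(u-)$ and $Y=\sum_iY_i$. Then
$\E(1+Y)^{-1}\le1/(nh)$ by \eqref{eq:bin}. This settles the unit weights, for
which $Y^w=Y$ and $\sum_ip_i^2=\ind\{Y>0\}/Y\le2/(1+Y)$.

Now take the bootstrap weights. Given $\bX$, the variable $Y^w$ is binomial
with parameters $n$ and $Y/n$. By \eqref{eq:bin},
$\E[(1+Y^w)^{-1}\mid\bX]\le1/(1\vee Y)\le2/(1+Y)$, which proves~(a). Given
$\bX$ and $Y^w=m\ge1$, each of the $Y$ individuals at risk has a binomial
weight with parameters $m$ and $1/Y$, whose second moment is at most
$m/Y+m^2/Y^2$. Hence
\[
 \E\Bigl[\sum_ip_i^2\Bigm|\bX,\,Y^w=m\Bigr]\le\frac1m+\frac1Y
 \le\frac2{1+m}+\frac2{1+Y}.
\]
For $m=0$ the left-hand side is zero. Taking expectations and using (a), we
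obtain the bound $4/(nh)+2/(nh)$ claimed in~(b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $\eta=\eps/\sqrt n\le S(t)$ and choose $b\in[t,\tau)$ with $S(b)=\eta$. The
function $c(s)=S(s\vee t)$ satisfies $c\ge\eta$ on $[0,b]$. Truncating the
integrand in \eqref{eq:Z}, define
\[
 L(s)=\sum_{i=1}^n\int_0^s(Z_-\wedge2)\,p_i\,\dd M_i,\qquad 0\le s\le b .
\]
This is a square-integrable martingale with
$\dd\langle L\rangle\le4\sum_ip_i^2\,\dd A$. Lemmata~\ref{lem:max}
and~\ref{lem:risk}(b) give
\begin{equation}\label{eq:bad1}
 P\Bigl(\sup_{[0,b]}c\,|L|\ge\eta\Bigr)
 \le\frac{24}{n\eta^2}\int_0^bc^2\,\frac{\dd A}{H_-}
 \le\frac{24\,r(t)}{\eps^2}.
\end{equation}
By Lemma~\ref{lem:risk}(a), the identity $nS(b)^2=\eps^2$ and the monotonicity
of $G$,
\begin{equation}\label{eq:bad2}
 P(Y^w(b)=0)\le\frac2{nH(b-)}=\frac2{\eps^2}\,\frac{S(b)}{G(b-)}
 \le\frac2{\eps^2}\int_b^\tau\frac{\dd F}{G_-}\le\frac{2\,r(t)}{\eps^2}.
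\end{equation}

Suppose that neither of the events in \eqref{eq:bad1} and \eqref{eq:bad2}
occurs. Then \eqref{eq:Z} and $|L|<1$ hold on all of $[0,b]$. If the
right-continuous process $Z$ entered $[2,\infty)$ at a first time $\rho\le b$,
the truncation would have no effect on $(0,\rho]$, and we would get the
contradiction $Z(\rho)=1-L(\rho)<2$. Hence $Z<2$, and therefore $Z=1-L$, on
$[0,b]$. On $[t,b]$ it follows that
\[
 |S^w-S|=S\,|Z-1|=c\,|L|<\eta .
\]
On $[b,\tau]$, monotonicity gives $0\le S^w\le S^w(b)<2\eta$ and
$0\le S\le\eta$. Thus $|S^w-S|\le2\eta$ on all of $[t,\tau]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $t<\tau$ and $\eps>0$. Apply Lemma~\ref{lem:max} to the martingale
$B\circ\sigma^2$ and $c=S(\cdot\vee t)$, and let $b\uparrow\tau$. This gives
\begin{equation}\label{eq:tailW}
 P\Bigl(\sup_{[t,\tau]}|W|>\eps\Bigr)\le\frac{r(t)}{\eps^2}.
\end{equation}
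The supremum is monotone in $t$, so \eqref{eq:r0} shows that $W$ is almost
surely continuous at $\tau$, and hence on $[0,\tau]$. By \eqref{eq:split} and
Lemma~\ref{lem:tail}, used once for each choice of weights,
\begin{equation}\label{eq:tailWn}
 P\Bigl(\sup_{[t,\tau]}|W_n^*|>4\eps\Bigr)\le\frac{52\,r(t)}{\eps^2}
 \qquad\text{for }n\ge\eps^2/S(t)^2 .
\end{equation}

What remains is the usual truncation argument. Let
$R(f)=1\wedge\sup_{[t,\tau]}|f|$. Each $\varphi$ in the definition of $d_n$
satisfies $|\varphi(f)-\varphi(f^t)|\le2R(f)$, whence
\[
 d_n(\tau)\le d_n(t)+2\,\E[R(W_n^*)\mid\bX]+2\,\E R(W).
\]
Take expectations. As $d_n(t)\le2$, Lemma~\ref{lem:compact} implies
$\E d_n(t)\to0$. With \eqref{eq:tailW} and \eqref{eq:tailWn} we conclude that
\[
 \limsup_{n\to\infty}\E d_n(\tau)\le10\,\eps+\frac{106\,r(t)}{\eps^2}.
\]
Letting first $t\uparrow\tau$ and then $\eps\downarrow0$ yields
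$\E d_n(\tau)\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cov}]
Fix $t<\tau$ and consider first the square $[0,t]^2$. Lemma~\ref{lem:tail},
applied at time $0$, shows that $S^w\to S$ uniformly in probability. Also
$Y^w/n\to H_-$ uniformly in probability, by the Glivenko-Cantelli theorem and
its bootstrap version. Thus, for $s\le t$,
\[
 \sigma_w^2(s)=(1+o_p(1))\,\frac1n\sum_{i=1}^n\frac{w_iN_i(s)}{H(X_i-)^2}.
\]
The average has mean $\sigma^2(s)$ and variance at most $2/(nH(t-)^4)$. So
$\sigma_w^2\to\sigma^2$ in probability pointwise. The convergence is uniform on
$[0,t]$ because the functions are monotone and the limit is continuous. Hence
$\Gamma^w\to\Gamma$ uniformly on $[0,t]^2$ in probability.

Next let $K_t=\sup_{s\ge t}\Gamma^w(s,s)$. For $u\vee v\ge t$ we have
\begin{equation}\label{eq:CS}
 0\le\Gamma^w(u,v)\le\sqrt{K_0K_t},\qquad
 0\le\Gamma(u,v)\le\sqrt{r(0)r(t)} .
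\end{equation}
Put $\zeta=\max\{X_i:w_i>0\}$. All $p_i$ vanish after $\zeta$, so by
\eqref{eq:Z} the process $Z(\cdot\wedge\zeta)$ is a non-negative martingale
with mean one. As in Lemma~2.6 of \citet{gill83}, Doob's inequality shows for
$\lambda>1$ that $S^w\le\lambda S$ on $[0,\zeta]$ with probability at least
$1-1/\lambda$. If this event occurs and $\zeta\ge t$, then
\[
 K_t\le\int_0^\zeta S^w(u\vee t)^2\,\dd\sigma_w^2(u)
    \le\lambda^2\int_0^\tau S(u\vee t)^2\,\dd\sigma_w^2(u).
\]
The compensator of $\sigma_w^2$ is $\int_0^\cdot n\ind\{Y^w>0\}\,\dd A/Y^w$, so
the last integral has mean at most $4r(t)$ by Lemma~\ref{lem:risk}(a). The same
lemma bounds $P(\zeta<t)=P(Y^w(t)=0)$. Therefore, for $x>0$,
\[
 P(K_t>x)\le\frac1\lambda+\frac2{nH(t-)}+\frac{4\lambda^2r(t)}x .
\]
It follows that $K_0=O_p(1)$ and
$\lim_{t\uparrow\tau}\limsup_nP(K_t>x)=0$. Together with \eqref{eq:CS} and the
convergence on $[0,t]^2$, this proves the first assertion. The second follows
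from the triangle inequality and Markov's inequality.
\end{proof}

\section{A Weighted Form of Doob's Inequality}\label{sec:max}

The following continuous-time version of the inequality of \citet{hajek55} is
essentially due to \citet{birnbaum61}. We include its short proof.

\begin{lemma}\label{lem:max}
Let $L$ be a c\`adl\`ag square-integrable martingale on $[0,b]$ with $L(0)=0$,
and let $c\ge0$ be a deterministic, continuous, non-increasing function. Then,
for $\eta>0$,
\[
 P\Bigl(\sup_{[0,b]}c\,|L|\ge\eta\Bigr)
 \le\frac1{\eta^2}\,\E\int_0^bc^2\,\dd\langle L\rangle .
\]
\end{lemma}

\begin{proof}
Integration by parts gives
\[
 U(s):=\int_0^sc^2\,\dd(L^2)=c(s)^2L(s)^2-\int_0^sL^2\,\dd(c^2)
 \ge c(s)^2L(s)^2 .
\]
Since $L^2-\langle L\rangle$ is a martingale and $c^2$ is deterministic and of
bounded variation, $U-\int_0^\cdot c^2\,\dd\langle L\rangle$ is a martingale.
Thus $U$ is a non-negative submartingale with
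$\E U(b)=\E\int_0^bc^2\,\dd\langle L\rangle$, and Doob's inequality gives
$P(\sup_{[0,b]}U\ge\eta^2)\le\E U(b)/\eta^2$.
\end{proof}

\end{document}
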